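# Feature efficiency in margin-based rule learning: a phase transition at the 2-norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Margin-based rule learners generate rules one at a time and refit all weights under a $p$-norm. We determine how $p$ affects the worst-case number of rules generated before the training margin approaches $\gamma$, when the generator is only guaranteed to deliver rules of edge $\gamma$. The results hold for Margin Minus Variance and for the exponential loss. They are expressed through the dispersion dimension $D$ of the rule language. Up to logarithmic factors, $D$ rules suffice for each fixed $2\le p<\infty$ and a suitable penalty weight. For every language, this is optimal among methods that output weighted rule sets. For $1<p<2$ the bound becomes $D^{p/(2p-2)}$, and no tuning of the penalty improves this exponent. For $p=1$ and $p=\infty$, nearly $\gamma^{-2}$ rules can be required on tasks where $p=2$ needs polylogarithmically many. The lower bounds for particular norms use specially constructed languages of real-valued rules.

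**Keywords** Rule learning · Margins · Feature efficiency · Regularization · Boosting

## 1 Introduction

A first-order rule language is usually far too large to be enumerated. Relational learners therefore generate rules on demand. They fit weights to the rules found so far, search for a rule that helps on the poorly fitted examples, and fit again. Each search is expensive, so the number of generated rules is a basic measure of cost.

Rückert and Kramer (2008) call this measure *feature efficiency* and leave its study to future work. Their system RUMBLE optimizes the mean of the margin minus its variance (MMV), and controls the weights by a $p$-norm. They propose $p=1$ for small rule sets, compare $p=\infty$ to voting, and observe that values near two often predict best. These two themes are connected, because the norm determines the fitted model and the model determines which rule is generated next. We ask which norms make a learner feature efficient.

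We answer this question for the whole range of $p$, in the weak learner model of boosting. In each round the generator returns some rule whose edge (weighted correlation with the label) is at least $\gamma$. The goal is a normalized training margin of, say, $0.99\gamma$. The answer depends on a quantity $D\le\gamma^{-2}$ that measures how dispersed the rules of the language can be. Table 1 summarizes it.

**Table 1** Worst-case number of generated rules. Upper bounds omit logarithmic factors and constants depending on $p$, and $\varepsilon>0$ is arbitrary

| Norm | Sufficient | Necessary |
|---|---|---|
| $p=1$ | | $\gamma^{-2+\varepsilon}$ on a task with polylogarithmic $D$ |
| $1<p<2$ | $D^{p/(2p-2)}$ | $D^{p/(2p-2)-\varepsilon}$ on some languages |
| $2\le p<\infty$ | $D$ | $\Omega(D/\log D)$ on every language |
| $p=\infty$ | | $\Omega(\gamma^{-2})$ on a task with $D\le4$ |

Thus refitting is optimal on all languages, up to logarithmic factors, exactly when $2\le p<\infty$. Lowering $p$ to obtain sparser weights increases the worst-case number of generated rules. The exponent is $3/2$ at $p=1.5$ and $11/2$ at $p=1.1$. The lower bounds allow the learner to retune its penalty in every round, so the loss is caused by the norm itself.

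Section 2 reviews earlier work. Section 3 describes the learner, introduces the dispersion dimension and gives the upper bound. Section 4 contains the lower bounds, and Sect. 5 discusses their scope. All proofs are in the Appendix.

## 2 Related work

Refitting all weights is known in boosting as the totally corrective update (Kivinen and Warmuth 1999). TotalBoost (Warmuth et al. 2006) corresponds to the case $p=1$. On $m$ examples it comes within $\nu$ of the best margin after $O(\nu^{-2}\log m)$ rounds. Without entropic smoothing, the number of rounds can be linear in $m$ (Warmuth et al. 2007). Shen et al. (2013) formulate corrective boosting for other regularizers. In the worst case over all languages, order $\gamma^{-2}$ rounds are unavoidable (Freund 1995), so a finer comparison of norms has to take the language into account.

Alon et al. (2023) study boosting with a fixed base class. They obtain $\tilde O(1/\gamma)$ rounds with non-linear aggregation, and show that weighted votes of halfspaces in $\mathbb R^d$ need $\tilde\Omega(\gamma^{-2d/(d+1)})$ rounds. Our Theorem 2 uses their counting argument. The dispersion dimension is a spectral relative of their $\gamma$-VC dimension, which da Cunha et al. (2026) study further.

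Rates that adapt to the dictionary are known for unpenalized least squares refitting (Siegel and Xu 2022). Bullins et al. (2026) bound the oracle complexity of convex optimization through the sequential fat-shattering dimension. Our subject is different: we fix the refitting scheme and find how its cost depends on the norm.

Several tools are borrowed. The upper bound combines the log-determinant potential of second-order online learning (Cesa-Bianchi et al. 2005), restricted invertibility, and the Rademacher–Menshov maximal inequality. With $q=p/(p-1)$, the exponent $\max\{1,q/2\}$ is familiar from embeddings of subspaces of $L_q$ (Bourgain et al. 1989). Large families of well separated vectors also underlie the lower bound for Kelley's method (Nesterov 2004).

## 3 Margin-based rule generation

### 3.1 Optimization criteria

A *language* $R$ is a set of rules $r:\mathcal X\to[-1,1]$. Fix training examples $(x_1,y_1),\dots,(x_m,y_m)$ with $y_i\in\{-1,1\}$. Rules $r_1,\dots,r_t$ with weights $w\in\mathbb R^t$ produce the margins $z_i=y_i\sum_s w_sr_s(x_i)$. We consider two criteria, both of the form
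$$S(z)=\min_P\ \big(\langle P,z\rangle+\Omega(P)\big).$$
Here $P\in\mathbb R^m$ ranges over example weights that sum to one, and $U$ denotes the uniform weights.

- *MMV.* $S(z)$ is the mean of the $z_i$ minus their variance, which we normalize by $1/m$. Here $P$ may have negative entries, and $\Omega(P)=\frac m4\|P-U\|_2^2$.
- *Soft minimum.* $S(z)=-\ln(\frac1m\sum_ie^{-z_i})$, which corresponds to the exponential loss. Here $P\ge0$, and $\Omega(P)=\mathrm{KL}(P\|U)$.

For a fixed level $\omega\ge1$, the *margin of a rule set* $w\ne0$ is
$$\rho(w)=\min_{\Omega(P)\le\omega}\ \langle P,z\rangle/\|w\|_1 .$$
For the soft minimum with $\omega\ge\ln m$, this is the usual minimum margin of a weighted vote. For MMV it is the normalized mean margin minus $2\sqrt\omega$ standard deviations. The same measure is used for every $p$.

The *edge* of a rule is $e_r(P)=\sum_iP_iy_ir(x_i)$. For $0<\gamma\le1$, a *$\gamma$-generator* answers each $P$ presented to it with a rule satisfying $|e_r(P)|\ge\gamma$. For the soft minimum, such a rule exists whenever some rule set has minimum margin $\gamma$. For either criterion, it exists whenever some rule set with $\|w\|_1\le1$ gives every example margin exactly $\gamma$.

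### 3.2 The dispersion dimension

Rückert and Kramer measure dispersion by counting, for each pair of instances, the rules that treat them alike. We use the spectrum of this information. Given instances $x_1,\dots,x_j$ and a finitely supported distribution on $R$, the *agreement matrix* has entries $A_{ik}=\mathbf E_r[r(x_i)r(x_k)]$.

The *dispersion dimension* $D=D_R(\gamma)$ is the largest $j$ for which some $j\times j$ agreement matrix has all eigenvalues at least $\gamma^2j$. It is zero if there is no such $j$. It is at most $\gamma^{-2}$ and at most the dimension of the linear span of $R$. A small value forces every collection of rules to be redundant.

**Lemma 1** *Let $r_1,\dots,r_n\in R$ and let $\pi$ be a distribution on finitely many instances. The matrix with entries $\frac1n\mathbf E_\pi[r_sr_{s'}]$ has trace at most one. For $k\ge4(D+1)$, its $k$th largest eigenvalue is at most $4\gamma^2(D+1)/k$.*

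### 3.3 The learning algorithm

Algorithm 1 alternates generation and refitting. No rule is discarded, and a rule that is generated twice receives two weights.

**Algorithm 1** Rule generation with $p$-norm refitting

1. Set $P_0=U$.
2. For $t=1,2,\dots$:
   - obtain a rule $r_t$ by presenting $P_{t-1}$ to the generator;
   - choose $\lambda_t>0$, and let $w_t\in\mathbb R^t$ maximize $S(z)-\frac{\lambda_t}p\|w\|_p^p$;
   - set $P_t=\nabla S(z)$, where $z$ is the margin vector of $w_t$.

For $p=1$ we admit those $\lambda_t$ for which the maximum is attained. For $p=\infty$ the penalty is replaced by a constraint $\|w\|_\infty\le B_t$. For finite $p$, a norm constraint with a positive Lagrange multiplier amounts to a particular choice of $\lambda_t$.

Let $1/p+1/q=1$ and write $e_s=e_{r_s}$. By convex duality, for $1<p<\infty$ the vector $P_t$ is the unique minimizer of
$$H_t(P)=\Omega(P)+\frac{\lambda_t^{1-q}}q\sum_{s\le t}|e_s(P)|^q ,\tag{1}$$
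and the minimum $J_t$ equals the maximum in the refitting step. For $p=1$, $P_t$ minimizes $\Omega$ subject to $|e_s(P)|\le\lambda_t$ for all $s\le t$. For $p=\infty$, it minimizes $\Omega(P)+B_t\sum_{s\le t}|e_s(P)|$.

**Theorem 1** *For each $1<p<\infty$ there is a constant $C_p$ such that the following holds for both criteria, every language and training set, every $\gamma$-generator and every $0<\eta<1$. Let the integer $T$ satisfy*
$$T^{\min\{1,\,2/q\}}>C_p\,(D+1)\,\omega^2\eta^{-5}\log_2^5(2T)\,\ln(2/\gamma).\tag{2}$$
*If Algorithm 1 uses the constant penalty weight $\lambda=(\eta\gamma^qT/(2q\omega))^{p-1}$, then $\rho(w_t)\ge(1-\eta)\gamma$ for some $t\le T$.*

The learner need not know $D$, since it can restart with doubled values of $T$. The proof shows that progress is slow only if many new rules can be fitted without disturbing the old ones. For $p\ge2$, the penalty controls this disturbance in the Euclidean norm. For $p<2$ we have $q>2$, and (1) hardly notices a small disturbance spread over many rules.

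As an example, consider $\pm1$-valued rules of VC dimension $d\ge2$, or halfspaces in $\mathbb R^d$. Any $j$ instances have a coloring $\chi\in\{\pm1\}^j$ with $|\sum_i\chi_ir(x_i)|=O_d(j^{1/2-1/(2d)})$ for all rules (Matoušek 1995). For $j=D$ we have $\gamma^2j^2\le\chi^TA\chi$, so $D=O_d(\gamma^{-2d/(d+1)})$. For $2\le p<\infty$, Theorem 1 therefore matches the lower bound of Alon et al. (2023) for halfspaces up to logarithmic factors, and retains almost the full margin.

## 4 Lower bounds

### 4.1 A bound for every language

The first bound applies to all methods that output a weighted set of generated rules.

**Theorem 2** *For every language and every $\gamma$ with $D\ge1$, there are a training set of $D$ examples and a $\gamma$-generator with the following property. Under either criterion, every rule set of positive margin formed from rules that the generator can return has at least $D/(150\log_2(D+1))$ rules.*

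Hence, for $2\le p<\infty$, Theorem 1 is optimal on every language up to a factor polynomial in $\omega$, $1/\eta$ and $\log(2/\gamma)$.

### 4.2 Norms between one and two

A *task* consists of a language, a training set and a $\gamma$-generator. We say that a task *holds the learner at $\theta$ for $T$ rounds* if no weighting of the first $T$ rules generated by Algorithm 1 has margin above $\theta\gamma$. This must be true for both criteria, for every $\omega\ge1$, and for all choices of $\lambda_t$ or $B_t$, even adaptive ones. In each task below, the language contains a rule that gives every example margin $\gamma$.

**Theorem 3** *Let $1<p<2$ and $\varepsilon,\theta>0$. There is a constant $C$ such that, for infinitely many $m$, some task with $m$ examples, $D\le m$ and $\gamma\ge m^{-C}$ holds the learner at $\theta$ for $m^{q/2-\varepsilon}$ rounds.*

The exponent in Theorem 1 is therefore sharp. On the same tasks, $p=2$ reaches margin $0.99\gamma$ with $m$ times a polylogarithmic number of rules, provided $\omega=O(\log m)$.

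The construction switches many nearly orthogonal directions on and off along a tree. A direction that has been switched off leaves almost no trace in the $q$th powers, so the same dimensions can be reused. The rules generated along one tree then hold the root of a larger tree in place. This is why the penalty weight does not matter.

### 4.3 The two extreme norms

**Theorem 4** *Let $p=1$ and $\varepsilon>0$. For arbitrarily small $\gamma$, some task with $D$ and $\ln m$ both $O_\varepsilon(\log^2(1/\gamma))$ holds the learner at $0.95$ for $\gamma^{-2+\varepsilon}$ rounds. If $0.9\gamma\le\lambda_t\le1.5\gamma$ throughout, then from the second round on the generator returns a rule of largest absolute edge.*

**Theorem 5** *Let $p=\infty$ and $\gamma\le1/4$. Some task with four examples and $D\le4$ holds the learner at $1/2$ for $\lfloor\gamma^{-2}/256\rfloor$ rounds.*

On both tasks, any fixed $1<p<\infty$ reaches margin $0.99\gamma$ with a number of rules polynomial in $\omega$ and $\log(1/\gamma)$.

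## 5 Discussion and conclusion

The norm in a margin-based rule learner controls both the shape of the final weights and the course of rule generation. We have determined its worst-case effect on the latter. Every fixed $2\le p<\infty$ adapts to the dispersion of the language. Below two, the cost grows with the sharp exponent $p/(2p-2)$. At either endpoint, no bound polynomial in $D$ and $\log(m/\gamma)$ holds. If few nonzero weights are wanted, this suggests generating rules with $p=2$ and sparsifying afterwards.

The results concern training margins, and they count generated rules rather than nonzero weights. They do not say that small $p$ loses on every language, nor do they explain differences in test accuracy. Theorem 1 is proved for a fixed penalty weight, and not for the fixed norm constraint of RUMBLE. We leave open whether Theorem 3 persists for $\pm1$-valued rules, or for generators that always maximize the edge.

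## Appendix: Proofs

We use the following case of restricted invertibility.

**Theorem 6** (Spielman and Srivastava 2012) *Let $v_1,\dots,v_N\in\mathbb R^k$ satisfy $\frac1N\sum_iv_iv_i^T=\mathrm{Id}$. Then some $\lfloor k/4\rfloor$ of these vectors have a Gram matrix with all eigenvalues at least $k/4$.*

*Proof of Lemma 1* Put $g(x)=(r_1(x),\dots,r_n(x))/\sqrt n$. The matrix in question is $G=\mathbf E_\pi[gg^T]$, and its trace is at most one. By continuity we may take $\pi$ uniform on a list of instances with repetitions.

Let $k\ge4(D+1)$ and suppose that the $k$th eigenvalue $\mu_k$ is positive. Let $\Pi$ project onto the first $k$ eigenvectors, and put $v(x)=G^{-1/2}\Pi g(x)$. By Theorem 6, there are $D+1$ instances such that, for all coefficients $c_i$,
$$\Big\|\sum_ic_ig(x_i)\Big\|^2\ge\mu_k\Big\|\sum_ic_iv(x_i)\Big\|^2\ge\frac{\mu_kk}4\sum_ic_i^2 .$$
The Gram matrix of the $g(x_i)$ is an agreement matrix. By the definition of $D$, we get $\mu_kk/4<\gamma^2(D+1)$. □

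The next lemma is the Rademacher–Menshov argument. Write $\ell=\log_2(2T)$.

**Lemma 2** *Suppose that vectors $v_0,\dots,v_T$ satisfy $\|v_u-v_t\|_2^2\le c_u-c_t$ for all $t\le u$. Then the coordinatewise maximum of the $|v_t|$ has Euclidean norm at most $\|v_0\|_2+\ell\sqrt{c_T-c_0}$.*

*Proof* Every interval $[0,t]$ splits into dyadic intervals, with at most one of each length. In each coordinate, bound the increment over such an interval by the root of the sum of squared increments over all dyadic intervals of that length in $[0,T]$. For each length, the vector of these bounds has norm at most $\sqrt{c_T-c_0}$. There are at most $\ell$ lengths. □

*Proof of Theorem 1* Constants $c,C>0$ depend only on $p$. Put $K=2\omega/\eta$ and $f_s=e_s/\gamma$. With the given $\lambda$, (1) becomes
$$H_t(P)=\Omega(P)+\frac KT\sum_{s\le t}|f_s(P)|^q .$$
In particular, $0=J_0\le J_1\le\dots\le J_T$.

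**A large value gives a large margin.** Suppose that $J_t\ge(1-\eta/2)K$ for some $t\le T$, and write $\Phi=\frac\lambda p\|w_t\|_p^p$. Young's inequality gives $\gamma|x|\le\frac\lambda p|x|^p+K/T$ for real $x$. Hence $\gamma\|w_t\|_1\le\Phi+K$, and
$$\rho(w_t)\|w_t\|_1\ge S(z)-\omega=J_t+\Phi-\omega\ge(1-\eta)K+\Phi\ge(1-\eta)\gamma\|w_t\|_1 .$$
It remains to derive a contradiction from $J_T<(1-\eta/2)K$.

**An identity.** Let $B_\Omega$ and $B_q$ be the Bregman divergences of $\Omega$ and $|\cdot|^q$. The minimizer $P_t$ lies in the relative interior of its domain. Expanding $H_t$ around it gives, for $t\le u$,
$$J_u-J_t=B_\Omega(P_u,P_t)+\frac KT\Big(\sum_{s\le t}B_q\big(f_s(P_u),f_s(P_t)\big)+\sum_{t<s\le u}|f_s(P_u)|^q\Big).\tag{3}$$
Taylor's formula with integral remainder gives
$$B_q(x,y)\ge c|x-y|^q\quad(q\ge2),\qquad B_q(x,y)\ge\frac{c\,(x-y)^2}{\max(|x|,|y|)^{2-q}}\quad(q<2).\tag{4}$$

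**A common reference measure.** For MMV let $M=U$. For the soft minimum let $M_i=\max_{0\le t\le T}(P_t)_i$. In the latter case $B_\Omega$ is the KL divergence, which is at least $\|\sqrt{P_u}-\sqrt{P_t}\|_2^2$. By (3), Lemma 2 then applies to the vectors $\sqrt{P_t}$. In both cases
$$Z:=\sum_iM_i\le(1+\ell\sqrt K)^2\le4\ell^2K .$$
Put $\delta_t=P_{t-1}-P_t$. Then
$$\sum_i(\delta_t)_i^2/M_i\le4B_\Omega(P_t,P_{t-1}).$$
For MMV this is an equality. For the soft minimum it follows from Taylor's formula for $x\ln x$.

**Cheap rounds.** Call a round $t$ cheap if $J_t-J_{t-1}\le(1-\eta/4)K/T$. At least $\eta T/4$ rounds are cheap, since otherwise $J_T\ge(1-\eta/4)^2K$. In a cheap round, (3) gives $|f_t(P_t)|\le1-\eta/(4q)$, while $|f_t(P_{t-1})|\ge1$. Using (3) again for the other terms, we obtain
$$|f_t(\delta_t)|\ge\frac\eta{4q},\qquad\sum_i\frac{(\delta_t)_i^2}{M_i}\le\frac{4K}T,\qquad\sum_{s<t}B_q\big(f_s(P_t),f_s(P_{t-1})\big)\le1.\tag{5}$$

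We claim that some set $I$ of at least $\eta T/8$ cheap rounds satisfies
$$\sum_{s\in I,\,s<t}f_s(\delta_t)^2\le W:=CK\ell^2\,T^{\max\{0,\,1-2/q\}}\qquad(t\in I).\tag{6}$$
For $q\ge2$, take all cheap rounds and use (4), (5) and Hölder's inequality.

For $q<2$, let $v_t$ have coordinates $|f_s(P_t)|^{q/2}$ for $s\le t$ and zero for $s>t$. We have
$$(|x|^{q/2}-|y|^{q/2})^2\le(x-y)^2\max(|x|,|y|)^{q-2},$$
so (3) and (4) give $\|v_u-v_t\|_2^2\le C(T/K)(J_u-J_t)$. By Lemma 2,
$$\sum_{s\le T}\ \max_{s\le t\le T}|f_s(P_t)|^q\le C\ell^2T .$$
Discard the at most $\eta T/8$ indices $s$ whose maximum exceeds $8C\ell^2/\eta$. For the others, the denominator in (4) is $O(\ell^2/\eta)$, because $(2-q)/q\le1$. Together with (5) and $K\ge1/\eta$, this proves (6).

**A determinant.** For $t\in I$, define vectors $b_t,h_t\in\mathbb R^m$ by
$$(b_t)_i=\sqrt{M_i}\,y_ir_t(x_i)/\gamma,\qquad(h_t)_i=(\delta_t)_i/\sqrt{M_i}.$$
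Then $\langle b_s,h_t\rangle=f_s(\delta_t)$. Let $V_t=T\cdot\mathrm{Id}+\sum_{s\in I,s<t}b_sb_s^T$. By (5) and (6), $h_t^TV_th_t\le4K+W$. The Cauchy–Schwarz inequality now gives
$$b_t^TV_t^{-1}b_t\ge\frac{(\eta/(4q))^2}{4K+W}.$$
Adding $b_tb_t^T$ multiplies $\det V_t$ by $1+b_t^TV_t^{-1}b_t$. Therefore
$$\ln\det\Big(\mathrm{Id}+\frac1T\sum_{t\in I}b_tb_t^T\Big)\ge\frac{c\,\eta^3T}{4K+W}.\tag{7}$$

Apply Lemma 1 to the rules indexed by $I$, with $\pi=M/Z$. All eigenvalues of $\frac1T\sum_{t\in I}b_tb_t^T$ are at most $Z/\gamma^2$. For $k\ge4(D+1)$ the $k$th is at most $4Z(D+1)/k$, and at most $T$ are nonzero. The left side of (7) is thus at most
$$4(D+1)\big(\ln(1+Z/\gamma^2)+Z\ln T\big)\le C(D+1)K\ell^3\ln(2/\gamma).$$
It follows that $T^{\min\{1,2/q\}}\le C(D+1)K^2\eta^{-3}\ell^5\ln(2/\gamma)$. This contradicts (2) if $C_p$ is large enough. □

*Proof of Theorem 2* Take $D$ instances whose agreement matrix $A$ has least eigenvalue at least $\gamma^2D$. By Carathéodory's theorem, the underlying distribution can be supported on a set $R_0$ of at most $(D+1)^2$ rules.

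For a labeling $y\in\{\pm1\}^D$, put $c(r)=\gamma\sum_ir(x_i)(A^{-1}y)_i$. Then
$$\mathbf E[c(r)r(x_k)]=\gamma y_k,\qquad \mathbf E|c(r)|\le\gamma\sqrt{y^TA^{-1}y}\le1 .$$
So every labeling has a rule set over $R_0$ with $1$-norm at most one and all margins equal to $\gamma$. It therefore has a $\gamma$-generator with values in $R_0$.

Uniform weights on a fraction of at least $0.4$ of the examples have $\Omega\le1$. Hence a rule set of positive margin misclassifies fewer than $0.4D$ examples. By Sauer's lemma, weighted sets of $t$ rules from $R_0$ produce at most $(D+1)^{3t}$ classifications. Each is within Hamming distance $0.4D$ of at most $2^{0.98D}$ labelings. If $t<D/(150\log_2(D+1))$, some labeling is left uncovered. □

In the remaining proofs, the training set is the whole instance space. We specify a rule by its products $y_ir(x_i)$, so the labels may be arbitrary. The language also contains the rule whose products all equal $\gamma$, and the generator returns it once the construction is exhausted. To hold the learner at $\theta$, it suffices to give weights $P^*$ with $\Omega(P^*)\le1$ under which every generated rule has absolute edge at most $\theta\gamma$.

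*Proof of Theorem 3* Here $q>2$. Fix an integer $L$ and let the integer $b$ be large. Constants may depend on $q$, $\theta$ and $L$, but not on $b$.

We first describe a game in $\mathbb R^n$. We issue affine functions one at a time, and $F$ denotes the sum of $|f|^q$ over those issued so far. Before each move we are shown a point $u$ such that
$$F(u)\le F(\tilde u)+1\tag{8}$$
whenever $\tilde u$ arises from $u$ by overwriting some coordinates with numbers in $[-b,b]$. We must issue a function with $|f(u)|\ge1$. We will make at least $b^{L+1}$ moves, with all functions bounded by $\theta$ in absolute value at one point $u^*$.

**Parameters.** The function $G_0(y)=2|1-y|^q+|1+y|^q$ has negative derivative at zero. Hence there are $x_0,\alpha\in(0,1)$ with
$$G_0(y)\ge G_0(x_0)+\alpha\quad\text{for }|y|\le\alpha.\tag{9}$$
Define $\Lambda_0=1$, $N_j=\lceil2\Lambda_j/\alpha\rceil$ and $\Lambda_{j+1}=4bN_j$. Thus $N_j=O(b^j)$ for $j\le L$. Put
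$$Q=20\alpha^{-L},\qquad n_0=C_0b,\qquad g=n_0^{1/q},\qquad\mu=b^{-(L+3)/q},$$
where the integer constant $C_0$ is chosen below.

There are stages $i=0,\dots,L$, and stage $i$ has a complete $b$-ary tree of height $i$. Give each node $v$ a unit vector $\xi_v\in\mathbb R^\nu$, with pairwise inner products at most $\mu$ in absolute value. Normalized random sign vectors and Hoeffding's inequality allow $\nu=O(\mu^{-2}\ln b)$.

Stage $i$ owns a scalar coordinate $h_{i+1}$ and two kinds of blocks of $\nu$ coordinates.

- There is one block for each pair of a depth and a position among siblings. The *signal* $\sigma_v$ of a non-root node is the inner product of $\xi_v$ with the block for its depth and position.
- There are $n_0$ further blocks. For a leaf $v$, let $z_{v,k}$ be the inner product of $\xi_v$ with the $k$th of them.

The root has signal $Q$ in stage $0$, and $Q(1-h_i)$ in stage $i\ge1$. In total,
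$$n=O(b^{1+2(L+3)/q}\ln b).\tag{10}$$

**The moves.** The stages are played in order, each by processing its root. For a node $v$ with parent $v'$, put $A_v=\sigma_{v'}-\sigma_v$ and $B_v=\sigma_{v'}+\sigma_v$. A node of height $j$ is processed in four steps. A root performs only step 3.

1. Issue $N_j$ copies each of $A_v$ and $B_v$, alternately. Start with the one of larger absolute value at the current point.
2. Issue $N_j$ further copies of $A_v$.
3. Process the children in order. If $v$ is a leaf, issue instead, for $k=1,\dots,n_0$, the pair
$$E=z_{v,k}+c\sigma_v+\tfrac\theta2h_{i+1},\qquad E'=g\,(z_{v,k}+c\sigma_v)+c'\sigma_v .$$
Choose the signs $c,c'\in\{\pm1\}$ in turn, so that each function has absolute value at least $|\sigma_v|$ when it is issued.
4. Issue $N_j$ further copies of $B_v$.

The number of moves is at least $b^{L+1}$ and at most $O(b^{L+1})$. The moves of stage $0$ are legal because $Q\ge1$.

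Let $u^0$ be the point whose stage $0$ blocks are the multiples of $\xi_v$ that make every $E'$ of that stage vanish, and whose other coordinates are zero. Obtain $u^*$ from $u^0$ by setting every $h_i$ to one. At $u^*$, all signals in stages $i\ge1$ vanish. Hence every function has absolute value at most $\theta/2+Q/g\le\theta$ there.

**The root stays in place.** Consider any moment of a stage $i\ge1$. At $u^0$, stage $0$ contributes $n_0(Q/g)^q=Q^q$ to $F$. A stage $1\le i'\le i$ contributes at most $4bN_{i'-1}Q^q$. So (8) gives $F(u)=O(b^i)$, with a constant independent of $C_0$.

Each of the $n_0b^{i-1}$ pairs of stage $i-1$ satisfies
$$\tfrac\theta2h_i=E-E'/g+c'\sigma_v/g .$$
For a non-root leaf, $|\sigma_v|^q\le|A_v|^q+|B_v|^q$. Taking $q$th powers, summing over the pairs and using $g^q=n_0$ gives
$$n_0b^{i-1}|\theta h_i/2|^q\le3^{q-1}(F(u)+Q^q)=O(b^i).$$
For large $C_0$ this forces $|h_i|\le1/2$. The root signal therefore lies in $[Q/2,3Q/2]$.

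**The signal travels down the tree.** At the same moment, the nodes being processed form a path from the root. We show by induction along it that a node of depth $l$ in step 3 satisfies
$$\alpha^lQ/2\le|\sigma_v(u)|\le3^{l+1}Q/2.\tag{11}$$
In particular, its signal is at least $10$ in absolute value. Let $v$ be a non-root node of height $j$ on the path, and assume (11) for its proper ancestors.

For $x\in[0,1]$, build $\tilde u$ by keeping the coordinates of the other stages and overwriting those of stage $i$ as follows.

- The block of each proper non-root ancestor $a$ becomes $\sigma_a(u)\xi_a$.
- The block of $v$ becomes $x\sigma_{v'}(u)\xi_v$.
- If $v$ is a leaf, the block of each pair begun at $v$ becomes the multiple of $\xi_v$ that makes $E'$ vanish. Use $c'=1$ if this sign has not been chosen yet.
- All other coordinates of the stage become zero.

We compare the contributions to $F(\tilde u)$ and $F(u)$, other than those of $A_v$ and $B_v$.

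- The functions of earlier stages and of the proper ancestors of $v$ keep their values.
- A finished sibling $a$ of $v$, or of an ancestor of $v$, has equally many copies of $A_a$ and $B_a$. Its signal at $\tilde u$ is zero, which minimizes their contribution given the parent's signal. So this contribution does not increase.
- The functions $A_a,B_a$ of the children $a$ of $v$, or the pairs at $v$ if it is a leaf, contribute at most $\Lambda_j|x\sigma_{v'}(u)|^q$ at $\tilde u$.
- Every other function involves only nodes different from $v$ and its ancestors, so it is $O(g\mu)$ at $\tilde u$. Together these contribute $O(b^{L+2}\mu^q)\le1$.

Let $n_A,n_B$ count the copies of $A_v,B_v$ issued so far. Put $G(y)=n_A|1-y|^q+n_B|1+y|^q$. For $y=\sigma_v(u)/\sigma_{v'}(u)$, inequality (8) and $|\sigma_{v'}(u)|\ge10$ yield
$$G(y)\le G(x)+\Lambda_jx^q+1/50.\tag{12}$$

If $v$ is in step 3, then $G=N_jG_0$. Taking $x=0$ excludes $|y|>3$. Taking $x=x_0$ excludes $|y|\le\alpha$, by (9) and $N_j\alpha\ge2\Lambda_j$. This proves (11), and shows that the pairs are legal moves.

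The first move of step 1 is legal because $A_v+B_v=2\sigma_{v'}$. At every other move that issues $A_v$, we have $n_B\ge1$ and $n_A\le2n_B$. If $|1-y|<0.1$, then $G(y)>3.61\,n_B$, which contradicts (12) at $x=0$. Hence $|A_v(u)|\ge|\sigma_{v'}(u)|/10\ge1$. The argument for $B_v$ is symmetric. All moves are therefore legal.

**From the game to a task.** The instances are the $m=4n$ triples $(k,s,s')$ with $1\le k\le n$ and $s,s'\in\{\pm1\}$. For a large $\Gamma$ chosen below, define
$$u_k(P)=\Gamma\sum_{s,s'}sP(k,s,s'),\qquad d(P)=\sum_{k,s,s'}s'P(k,s,s').$$
An affine function $f$ is represented by the rule with products $\gamma f(s\Gamma\mathbf e_k)$, where $\mathbf e_k$ is the $k$th unit vector. Its edge is $\gamma f(u(P))$. The language contains these rules for all possible sign choices. It also contains a *filler* rule with products $2\gamma(1-s')$, whose edge is $2\gamma(1-d(P))$.

If $d(P_t)\le1/2$, the generator returns the filler. Otherwise it makes the next move of the game at $u=u(P_t)$. We must verify (8) in this case, for $t\le b^{L+1}$.

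If $n_F$ fillers have been returned, then for some $\kappa>0$
$$H_t(P)=\Omega(P)+\kappa\big(F(u(P))+n_F|2-2d(P)|^q\big).$$
Both criteria satisfy $\Omega(P)\ge d(P)^2/4$, by the Cauchy–Schwarz and Pinsker inequalities. So $1/16\le H_t(P_t)\le H_t(U)$, which gives $1/\kappa\le b^{O(1)}$ whatever $\lambda_t$ is.

Let $\tilde u$ be as in (8). Let $a$ be the vector of the new entries, with zeros in the kept coordinates. Obtain $P'$ from $P_t$ by averaging over $s$ for each overwritten $k$. This preserves $d$, and by convexity it does not increase $\Omega$. For $0<\beta<1/10$ and $\Gamma=nb/\beta$, put
$$P''(k,s,s')=\frac{1+sa_k/b}m,\qquad\tilde P=(1-\beta)P'+\beta P''.$$
Then $\Omega(P'')\le1$, $d(P'')=0$ and $u(\tilde P)=(1-\beta)\tilde u+\beta a$. Convexity and $H_t(P_t)\le H_t(\tilde P)$ give
$$F(u)\le F(\tilde u)+\beta\big(F(a)+2^qn_F+1/\kappa\big).$$
The bracket is at most $b^{O(1)}$, independently of $\beta$. So (8) holds for some $\beta=b^{-O(1)}$. Some $\gamma=b^{-O(1)}$ then places all rule values in $[-1,1]$.

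Finally, let $P^*(k,s,s')=(1+snu^*_k/\Gamma)(1+s')/m$. Then $u(P^*)=u^*$, $d(P^*)=1$ and $\Omega(P^*)\le1$. The task holds the learner at $\theta$ for $b^{L+1}$ rounds, after which the generator can return the rule of constant margin. By (10), $b^{L+1}\ge m^{q/2-\varepsilon}$ if first $L$ and then $b$ is large enough. □

The last two proofs use the instance space $\{\pm1\}^n$, and rules with products $\gamma f(x)$ for affine $f$. Such a rule has edge $\gamma f(u)$, where $u=\sum_xP(x)x$. The least value of $\Omega$ for a given $u$ is $\sum_k\varphi(u_k)$. For MMV, $\varphi(x)=x^2/4$ by Bessel's inequality. For the soft minimum a product distribution is optimal, so $\varphi(0)=0$ and $\varphi'=\operatorname{artanh}$.

In both cases $\varphi$ is even and strictly convex. Moreover, $\varphi'(x)\ge x/2$ for $x\ge0$, and $\varphi'(x)\le2x$ for $0\le x\le1/2$.

*Proof of Theorem 4* Take a complete $b$-ary tree of height $L$. Give its nodes vectors $\xi_v\in\{\pm1\}^\nu$ with pairwise inner products at most $\nu/2$ in absolute value, where $\nu=O(L\ln b)$. Define positive numbers by
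$$\tau_1^2=\frac1{1000b},\qquad\tau_{l+1}^2=\frac{\tau_l^2}{100b},\qquad\zeta^2=\frac{\tau_L^2}{8\nu}.$$

The vector $u$ has a coordinate $d$. For each depth $l\ge1$ and each position among siblings, it also has a counter coordinate and a block of $\nu$ coordinates. For a node $v$ of that depth and position, let $c_v$ be the counter divided by $\tau_l$. Let $\sigma_v$ be the inner product of $\xi_v$ with the block, divided by $\nu\zeta$. The root has signal one. Writing $o_v=1-\sigma_{v'}$ for the parent $v'$, define
$$g^1_v=3(1-c_v-2o_v),\qquad g^2_v=1-\sigma_v-2(c_v-1)-8o_v,\qquad g^3_v=2-c_v-4o_v .$$
The rules correspond to $f_0=2(1-d)$, $f_1=1.9-f_0$, and all functions $f_0+g^j_v/10$. We refer to the latter by $g^j_v$.

The generator returns $f_0$ and then processes the root. To process a node, it first issues $g^1_v$ for all its children $v$. Then, for each child in turn, it issues $g^2_v$, processes $v$, and issues $g^3_v$. Call $v$ *open* if $g^2_v$ has been issued and $g^3_v$ has not. The root is always open.

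Let $\Lambda=\lambda_t/\gamma$, and suppose first that $0.9\le\Lambda\le1.5$. We claim that the following point minimizes $\sum_k\varphi(u_k)$ subject to $|f(u)|\le\Lambda$ for all generated $f$.

- We have $d=1-\Lambda/2$, so that $f_0=\Lambda$.
- The block of each open non-root node $v$ is $\zeta\xi_v$.
- A child $v$ of an open node has $c_v=0$ before $g^1_v$ is issued, $c_v=2$ after $g^3_v$ is issued, and $c_v=1$ in between.
- All other coordinates are zero.

**Feasibility and edges.** If the parent of $v$ is not open, then $1/2\le o_v\le3/2$ and $|\sigma_v|\le1/2$. All three functions $g^j_v$ then lie in $[-14,0]$.

If the parent is open, then $o_v=0$, and $\sigma_v$ is one or zero according to whether $v$ is open. The issued functions $g^j_v$ lie in $[-3,0]$. If $c_v=0$, the three values are $3,3,2$. If $c_v=1$, the unissued ones equal $1$.

Hence the point is feasible. This includes $f_1$ if it has been generated, since $f_0+f_1=1.9$ then forces $\Lambda\ge0.95$. The next function has the largest absolute edge in the language, and this edge is at least $(\Lambda+0.1)\gamma\ge\gamma$.

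**Optimality.** We give Karush–Kuhn–Tucker multipliers for tight constraints of the form $g+10(f_0-\Lambda)\le0$. An open non-root node gets the multiplier $\beta_v$ on $g^2_v$, and $\beta_v=0$ for other nodes. A child $v$ of an open node gets $\alpha_v/3$ on $g^1_v$ if $c_v=1$, and $\alpha_v$ on $g^3_v$ if $c_v=2$. For $v$ of depth $l$, stationarity in its counter and, if $v$ is open, in its block reads
$$\alpha_v=\tau_l\varphi'(c_v\tau_l)-2\beta_v,\qquad\beta_v=\nu\zeta\varphi'(\zeta)+\sum_{a\text{ child of }v}(2c_a\alpha_a+8\beta_a).$$
These equations define the multipliers from the bottom up.

By induction, $0\le\beta_v\le\tau_l^2/4$ and $0\le\alpha_v\le4\tau_l^2$. At a leaf, $\beta_v\le2\nu\zeta^2=\tau_L^2/4$. At an inner node, at most one child is open, so $\beta_v\le(\frac14+16b+2)\tau_{l+1}^2\le\tau_l^2/4$. The bounds on $\alpha_v$ follow from those on $\varphi'$.

The multipliers sum to at most $6b\tau_1^2=0.006$. Stationarity in $d$ requires $\varphi'(d)$ to equal twenty times their sum plus twice the multiplier of $f_0\le\Lambda$. Since $\varphi'(d)\ge1/8$, that multiplier is nonnegative. No constraint with a nonzero multiplier involves any other coordinate. This proves the claim.

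**Other penalty weights.** If $\Lambda<0.9$, then $f_1>1$ at the minimizer, and the generator returns $f_1$. If $\Lambda>1.5$, the point constructed for $1.5$ is feasible, and its cost is at most $\varphi(1/4)+0.006<\varphi(1/2)$. So the minimizer has $d<1/2$, and the generator returns $f_0$ again. In both cases the traversal pauses.

The point constructed for $\Lambda=0.95$ has cost below one and supplies $P^*$. The traversal takes at least $b^L$ rounds. All functions are $O(1/\zeta)$ on the cube, so we can take $\gamma$ proportional to $\zeta$. Then $\gamma^{-2}=O(\nu(100b)^L)$. For a large constant $b$ and $L\to\infty$, this gives $b^L\ge\gamma^{-2+\varepsilon}$. Finally, $n=O(bL\nu)=O_\varepsilon(\log^2(1/\gamma))$, $m=2^n$ and $D\le n+1$. □

*Proof of Theorem 5* Let $u=(d,y)$ and $x=y/(2\gamma)$. Use the functions $f_0=2(1-d)$, $f_+=1-x$ and $f_-=x$. If they have been generated $n_0$, $n_+$ and $n_-$ times, the current point minimizes
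$$\varphi(d)+\varphi(2\gamma x)+B_t\gamma\big(n_0|f_0|+n_+|1-x|+n_-|x|\big).$$
The generator maintains $n_+-n_-\in\{0,1\}$, as follows.

- If $n_+=n_-$, the minimizer has $x=0$, and the generator returns $f_+$.
- If $n_+=n_-+1$ and $B_t\ge8\gamma$, the objective decreases in $x$ up to $x=1$ and increases afterwards. The generator returns $f_-$.
- Otherwise $B_t<8\gamma$. Comparison with $u=0$ gives $d^2/4\le16\gamma^2t$. For $t\le\gamma^{-2}/256$ this implies $d\le1/2$, and the generator returns $f_0$.

In each case the edge is at least $\gamma$. The point with $d=3/4$ and $x=1/2$ has cost below one, and gives all three rules edge $\gamma/2$. □
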